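# Dimension-Free Label Complexity of Black-Box Reward-Conditioned Sampling from Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained diffusion model can be steered toward a target reward by fitting a Gaussian process (GP) to noisy reward labels. Hu et al. (2026) bound the total-variation (TV) error of such a sampler. Their bound needs the GP to be accurate on the whole sample space, gives no rate in the number $k$ of labels, and contains a posterior-averaging error that labels do not reduce. Under weaker assumptions, we give a sampler with no posterior-averaging error whose label error is $O(k^{-1/4})$ for every bounded kernel in every dimension. Its leading term is minimax optimal up to a universal constant. We then characterize the optimal number of labels for each individual kernel and base distribution, up to a dimension-free polynomial factor. For the radial basis function (RBF) kernel and log-concave distributions on the unit ball, the worst case over all dimensions at noise level $\tau$ is $\exp(\Theta(\log^2(1/\tau)/\log\log(1/\tau)))$ labels.

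## 1 Introduction

In molecular design, plasma control and personalized image generation, unlabeled data are plentiful while each reward label needs an experiment or a person. A natural approach is to learn the data distribution with a diffusion model and spend labels only on a reward surrogate.

Hu et al. (2026) analyze this approach for their method BReaD, which guides the reverse diffusion with a GP likelihood. Their main theorem bounds the distance to the reward-conditioned distribution through the largest error and the largest variance of the GP over the sample space. In high dimension these suprema decrease very slowly. Guarantees for the related problem of learning a reward-tilted distribution depend on the feature dimension or the information gain, which can also be enormous. Appendix A discusses this literature. We ask:

> *How many labels does reward-conditioned generation need, and when is that number independent of the dimension?*

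We show that the GP variance does not need to be small. It suffices that the posterior *covariance between two independent samples* is small outside a rare event. Our contributions are the following.

- **A dimension-free TV bound (Theorem 1).** Covariance-guided labeling gives an explicit rate in $k$. The bound has no posterior-averaging term, no reward-gradient term and no score-Hessian term. The factor on the score error drops from at least $e^{3/(4\tau^2)}$ to at most $e^{1/(4\tau^2)}$.
- **The optimal number of labels on every instance (Theorem 2).** For every kernel, base distribution and target reward, we prove upper and lower bounds in terms of one geometric quantity, the certificate dimension.
- **Optimality of covariance-guided labeling (Theorems 3 and 4).** Its leading term is minimax optimal, and it uses polynomially many labels whenever any algorithm does.
- **High-dimensional examples (Proposition 1 and Corollary 2).** For log-concave mixtures, the label count is dimension-free. It is polynomial for the linear kernel and quasi-polynomial for the RBF kernel.

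These guarantees are for new algorithms, which use accept–reject steps in place of gradient guidance. They save labels at the price of many unguided diffusion runs.

## 2 Preliminaries

### 2.1 Score-Based Generative Models

Let $q$ be the data distribution on $\mathcal X\subset\mathbb R^d$, and let $p$ be the output law of the unguided diffusion sampler. Outputs outside $\mathcal X$ are sent to a fixed point of $\mathcal X$. We measure the quality of the sampler by
$$\varepsilon_{\rm gen}^2:=\int(\sqrt{dp}-\sqrt{dq})^2\le D_{\rm KL}(q\|p).$$

Any bound on this quantity can be used. For example, suppose $q$ has finite Fisher information $\mathcal I$ relative to $\mathcal N(0,I)$, and the mean squared score error is at most $\epsilon_{\rm uncond}^2$ at each grid time. Conforti et al. (2023, Theorem 1) show that their exponential integrator, with horizon $T\ge1$ and step $h\le1$, satisfies
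$$D_{\rm KL}(q\|p)\lesssim e^{-2T}D_{\rm KL}(q\|\mathcal N(0,I))+T\epsilon_{\rm uncond}^2+h\mathcal I. \tag{1}$$
Here and below, $\lesssim$ hides a universal constant. The Lipschitz and second-moment assumptions of Hu et al. imply $\mathcal I<\infty$.

### 2.2 Reward-Conditioned Generation

Fix a target reward $y^\star$ and a width $\tau>0$. For a law $\pi$ and a function $f$, write
$$\ell(u)=e^{-(u-y^\star)^2/(2\tau^2)},\qquad Z_\pi(f)=\mathbb E_\pi\,\ell(f),\qquad d\pi_f=\frac{\ell(f)}{Z_\pi(f)}\,d\pi .$$
For the unknown reward $f^\star$, the target is $q_{y^\star}:=q_{f^\star}$. Theorem 1 of Hu et al. bounds the TV error of BReaD at iteration $k$ by a constant times
$$\varepsilon_{{\rm GP},k}+\varepsilon_{\rm init}+\varepsilon_{\rm score}+\varepsilon_{\rm disc}+\varepsilon_{\text{post-avg}},\qquad\text{where}\quad \varepsilon_{{\rm GP},k}\ge e^{1/(2\tau^2)}\Big(\frac{r_k}{\sqrt e\,\tau}+\frac{v_k^2}{2\tau^2}\Big). \tag{2}$$
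The quantities $r_k$ and $v_k^2$ bound the GP error and the GP variance uniformly on $\mathcal X$.

### 2.3 Gaussian Processes

Let $\kappa$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$, normalized so that $\kappa(x,x)\le1$. Write $\phi(x)=\kappa(x,\cdot)$, and let $P_V$ be the orthogonal projection onto a subspace $V\subset\mathcal H$.

A list of points $x_1,\dots,x_n$, possibly with repeats, and a regularizer $\rho\ge1$ define
$$C=\Big(I+\rho^{-1}\sum_i\phi(x_i)\otimes\phi(x_i)\Big)^{-1},\qquad 0\prec C\preceq I.$$
The GP posterior covariance is $\kappa_C(x,x')=\langle\phi(x),C\phi(x')\rangle$. It does not depend on the labels. The GP mean for labels $y_i$ is $\rho^{-1}C\sum_i y_i\phi(x_i)$.

Let $\Gamma_k(\lambda)$ be the supremum of $\log\det(I+\mathbf K/\lambda)$ over kernel matrices $\mathbf K$ of $k$ points. Always $\Gamma_k(\lambda)\le k/\lambda$.

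## 3 Label-Efficient Reward-Conditioned Sampling

### 3.1 Problem Setup

An algorithm requests at most $k$ labels and returns a distribution $\hat q^k$. We bound $\mathbb E\,D_{\rm TV}(q_{y^\star},\hat q^k)$. The expectation is outside the distance, so the guarantee concerns the learned sampler, which can be reused without further labels.

**Assumption 1.** $\|f^\star\|_{\mathcal H}\le B$, where $B\ge\tau$. A label at $x$ equals $f^\star(x)$ plus noise that is zero-mean and $R$-sub-Gaussian given everything that precedes it.

**Assumption 2.** $Z:=Z_q(f^\star)\ge4e^{-L}$, where $L\ge1$.

The parameter $L$ measures how rare the target reward is. Hu et al. assume $f^\star,y^\star\in[0,1]$, which gives $Z\ge e^{-1/(2\tau^2)}$ and allows $L=1/(2\tau^2)+2$.

Define
$$\mathcal F_L=\{f\in\mathcal H:\ \|f\|\le B,\ Z_p(f)\ge e^{-L}\}.$$
Lemma 1(c) shows that
$$D_{\rm TV}(q_{y^\star},p_{f^\star})\le 2\varepsilon_{\rm gen}/\sqrt Z, \tag{3}$$
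and that $f^\star\in\mathcal F_L$ whenever the right side is at most one. The remaining task is to learn $p_f$ for $f\in\mathcal F_L$.

Let $k^\star(L,\epsilon)$ be the least budget with which some algorithm achieves $\mathbb E\,D_{\rm TV}(p_f,\hat q)\le\epsilon$ for all $f\in\mathcal F_L$, under independent $\mathcal N(0,\tau^2)$ noise. That algorithm may know $p$, $\kappa$ and all parameters, query adaptively anywhere in $\mathcal X$, and use unlimited computation.

### 3.2 Choosing the Points to Label

We give two subroutines. The first uses only samples from $p$ and kernel evaluations. The second treats $p$ as known and uses a near-optimal number of labels on every instance.

**Subroutine I. Covariance-guided labeling.** Given a budget $k\ge1$, a tolerance $\epsilon\in(0,1/2]$ and $\lambda\ge1$, set
$$\delta=\frac{\tau}{\sqrt L},\quad \eta=\epsilon e^{-L},\quad \theta=\frac{\delta^2}{32B^2},\quad \rho=1+\frac{2R^2}{\delta^2}\log\frac2\eta,\quad M=\Big\lceil\Big(\frac{128}{\epsilon\eta\theta^2}\Big)^2\Big\rceil .$$

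1. Draw a pool of $M$ samples from $p$, with empirical law $\hat p$.
2. Start from the empty list. While some pool point $x$ satisfies $\hat p(|\kappa_C(x,\cdot)|>\theta)>\eta\theta/2$, append $x$ and update $C$. If the list exceeds $k/2$ points, return $p$.
3. Label the list. Its GP mean $\tilde f$ is the pilot estimate.
4. Spend the remaining $n$ labels on fresh samples from $\nu\propto\max\{\ell(\tilde f),e^{-L}\}\,p$. Let $\mu_t$ be the GP mean of the first $t$ of these, with regularizer $\lambda$. Put $\bar\mu=\frac1n\sum_{t=0}^{n-1}\mu_t$.
5. Clip $\bar\mu$ pointwise to $[\tilde f-\delta,\tilde f+\delta]$ to obtain $\hat f$. Return $\hat q^k=p_{\hat f}$.

To sample from $\hat q^k$, draw $x\sim p$ and accept it with probability $\ell(\hat f(x))$. The law $\nu$ is sampled in the same way.

**Definition 1 (Tail dimension).** $N(\gamma,\eta)$ is the least dimension of a subspace $V\subset\mathcal H$ such that $p(|g|>\gamma)\le\eta$ for every $g\perp V$ with $\|g\|\le1$.

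We always have $N(\gamma,\eta)\le1/(\gamma^2\eta)$ (Proposition 1). Subroutine I does not need to know $V$.

**Theorem 1 (Distribution mismatch).** *Under Assumptions 1 and 2, if $k\ge k_0:=16\rho\,\theta^{-2}N(\theta/4,\eta\theta/4)$, then Subroutine I satisfies*
$$\mathbb E\,D_{\rm TV}(q_{y^\star},\hat q^k)\le3\epsilon+\underbrace{132\,\frac{\sqrt L}{\tau}\sqrt{\frac{\lambda B^2+R^2\Gamma_k(\lambda)}{k}}}_{\varepsilon_{{\rm fit},k}}+\frac{2\varepsilon_{\rm gen}}{\sqrt Z}.$$
*For every $f^\star\in\mathcal F_L$, the first two terms bound $\mathbb E\,D_{\rm TV}(p_{f^\star},\hat q^k)$.*

**Corollary 1 (Every kernel, every dimension).** *If $R=\tau$, then for every $k\ge 1$ a suitable choice of $\epsilon$ and $\lambda$ gives*
$$\mathbb E\,D_{\rm TV}(q_{y^\star},\hat q^k)\lesssim\Big(\frac{B^2L^2}{\tau^2k}\Big)^{1/4}+\Big(\frac B\tau\Big)^{10}L^6\,\frac{e^L\log(2k)}{k}+\frac{\varepsilon_{\rm gen}}{\sqrt Z}. \tag{4}$$

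*Proof.* See Appendix B.

Unlike (2), the leading term of (4) has no exponential factor. For kernels with small information gain, Theorem 1 with $\lambda=1$ gives a fitting error of order $\sqrt{\Gamma_k(1)/k}$ in $k$.

The factor $Z^{-1/2}$ also multiplies the initialization and discretization errors in (1). Increasing $T$ by $L/2$ and dividing $h$ by $e^L$ compensates for this. The number of diffusion runs and kernel operations is polynomial in $e^L$, $B/\tau$, $R/\tau$, $1/\epsilon$ and $k$.

**Subroutine II. Certificate-guided labeling.** The tail dimension ignores the target reward. The next quantity takes it into account.

**Definition 2 (Certificate dimension).** A subspace $V\subset\mathcal H$ is an *$(L,\epsilon)$-certificate for $f_0$* if
$$D_{\rm TV}(p_f,p_{f'})\le\epsilon\quad\text{for all }f,f'\in\mathcal F_L\cap(f_0+V^\perp).$$
$S(L,\epsilon)$ is the least $n$ such that every $f_0$ with $\|f_0\|\le B$ has a certificate of dimension at most $n$.

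Thus $S$ counts the exact linear measurements that confirm the target when the reward has already been guessed. A learner has no such guess and sees only noisy point values. We show that it nevertheless needs a number of labels only linear in $S$.

Given $\epsilon\in(0,1/2]$, set
$$\delta=\frac{\epsilon\tau}{120\sqrt L},\quad \eta=\frac{\epsilon e^{-L}}4,\quad \theta=\frac{\delta^2}{B^2},\quad \rho=1+\frac{R^2}{2\delta^2}\log\frac8{\epsilon\eta\theta},\quad \Pi=\frac{4\rho}{\theta^3}.$$
Start with $\mathcal K=\mathcal H$ and repeat the following round.

1. Let $f_0$ be the element of $\mathcal K$ of least norm. If $\mathcal K$ is empty or $\|f_0\|>B$, return $p$.
2. Let $V$ be the span of $f_0$ and a smallest $(L+1,\epsilon)$-certificate for $f_0$. Start a new list. While some $x\in\mathcal X$ has $\|P_VC\phi(x)\|>\theta$, append $x$ and update $C$.
3. Label the list. Let $\hat g$ be the GP mean of the residuals $y_i-f_0(x_i)$.
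4. If $p(|\hat g|>3\delta)\le\eta$, return $p_f$ for any $f\in\mathcal F_{L+1}\cap(f_0+V^\perp)$, or $p$ if there is none.
5. Otherwise draw $x\sim p(\,\cdot\mid|\hat g|>3\delta)$. From a fixed countable dense subset of the unit ball, choose $v$ within distance $\delta/B$ of $\operatorname{sgn}(\hat g(x))(I-C)\phi(x)$. Intersect $\mathcal K$ with $\{f:\langle f-f_0,v\rangle\ge\delta\}$.

Only countably many sets $\mathcal K$ can occur, so the choices above raise no measurability issue.

**Theorem 2 (Label complexity of every instance).** *Fix any $p$, $\kappa$, $y^\star$, $B\ge\tau$, $L\ge1$ and $\epsilon\in(0,1/2]$.*

*(a) Subroutine II uses at most $\Pi\,(1+S(L+1,\epsilon))$ labels. For every $f^\star\in\mathcal F_L$, it achieves $\mathbb E\,D_{\rm TV}(p_{f^\star},\hat q)\le3\epsilon$. Under Assumptions 1 and 2, therefore,*
$$\mathbb E\,D_{\rm TV}(q_{y^\star},\hat q)\le3\epsilon+2\varepsilon_{\rm gen}/\sqrt Z.$$

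*(b) Conversely,*
$$k^\star(L,\epsilon)\ge\frac{\tau^2}{16B^2}\,S(L,4\epsilon).$$

*Proof.* See Appendix C.

For $R=\tau$ we have $\Pi\lesssim(B/\tau)^6L^4\epsilon^{-8}\big(L+\log\frac{B}{\tau\epsilon}\big)$. The two bounds concern the same kernel, base distribution, norm bound and target. Apart from constant changes in $\epsilon$ and $e^{-L}$, they differ by a polynomial in $B/\tau$, $L$ and $1/\epsilon$. This polynomial does not depend on $d$, $\kappa$ or $p$.

## 4 Lower Bounds and High-Dimensional Examples

We now show that Subroutine I is itself close to optimal, and evaluate its cost on standard models. All proofs are in Appendix D. The class $\mathcal F_L$ in the lower bounds does not restrict the sign of the reward.

### 4.1 Results for General Kernels

**Theorem 3 (The tail dimension is necessary).** *Let $L\ge5$, $\epsilon\le1/32$ and $y^\star=\tau\sqrt{2L-2}$. Suppose $\gamma:=\tau\sqrt{2L}/B<1$, and put $J=\lceil3\sqrt L\log(1/\gamma)\rceil$. For every $p$ and $\kappa$,*
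$$k^\star(L,\epsilon)\ge\frac{\tau^2}{16B^2}\,N\big(\gamma,\,480J\epsilon e^{-L}\big)-\frac L8 .$$

Consequently, for any family of pairs $(p,\kappa)$ and $R=\tau$, the following statements are equivalent.

1. For all targets, $\operatorname{poly}(B/\tau,L,1/\epsilon)$ labels suffice for some algorithm.
2. $N(\gamma,\eta)\le\operatorname{poly}(1/\gamma,\log(e/\eta))$ for all $\gamma,\eta\in(0,1)$.
3. For all targets, $\operatorname{poly}(B/\tau,L,1/\epsilon)$ labels suffice for Subroutine I.

To see that 1 implies 2, apply Theorem 3 with $\epsilon=1/32$, $L=c\log\frac e{\gamma\eta}$ and $B/\tau=\sqrt{2L}/\gamma$, for a large constant $c$. Theorem 1 shows that 2 implies 3, and 3 clearly implies 1.

**Theorem 4 (Minimax rate).** *Let $p$ be atomless, $B\ge\tau$, $L\ge1$ and $\epsilon\le1/32$.*

*(a) For $y^\star=\tau\sqrt{2L}$, some kernel has $k^\star(L,\epsilon)\gtrsim B^2L^2/(\tau^2\epsilon^4)$. If $L\le1/(2\tau^2)$, the target and the hard rewards lie in $[0,1]$.*

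*(b) With the parameters of Theorem 3 and $\gamma\le1/2$, some kernel has $k^\star(L,\epsilon)+L\gtrsim\tau^2e^L/(B^2J\epsilon)$.*

Hence the first term of (4) is optimal up to a universal constant. The second is optimal up to logarithms and its polynomial prefactor.

### 4.2 Results for Log-Concave Data

Call $p$ a *log-concave $n$-mixture* if $\mathcal X$ is the unit ball of $\mathbb R^d$ and $p$ is a mixture of $n$ log-concave laws on it.

**Proposition 1.** *Let $\gamma,\eta\in(0,1)$.*

*(a) For every $p$ and $\kappa$, $N(\gamma,\eta)\le1/(\gamma^2\eta)$.*

*(b) For a log-concave $n$-mixture and a universal constant $c$,*
$$N(\gamma,\eta)\le16\,n\,\gamma^{-2}\big(c\log(e/\eta)\big)^{2m}.$$
*Here $m=1$ for the linear kernel. For the RBF kernel $e^{-\|x-x'\|^2/2}$, $m$ is the least integer with $(m+1)!\ge4/\gamma^2$.*

*(c) Let $N_q$ be the tail dimension with $q$ in place of $p$. If $\varepsilon_{\rm gen}^2\le\eta$, then $N(\gamma,4\eta)\le N_q(\gamma,\eta)$.*

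By (b), neither $d$ nor $e^L$ appears in $k_0$ for these models. By (c), it is enough that the data have this structure and the diffusion sampler is accurate.

**Corollary 2 (RBF kernel).** *Take the RBF kernel on the unit ball, with $B=1$ and $L=1/(2\tau^2)$. As $\tau\to0$, the supremum of $k^\star(L,1/32)$ over all dimensions, log-concave $p$ and $y^\star\in[0,1]$ is*
$$\exp\Big(\Theta\Big(\frac{\log^2(1/\tau)}{\log\log(1/\tau)}\Big)\Big),$$
*and Subroutine I attains the upper bound.*

*In contrast, let $\tau\le1/4$, $1\le m\le d$ and $(4m)^m\le e^{1/(2\tau^2)}$. Then the term $\varepsilon_{{\rm GP},k}$ in (2) exceeds one for every choice of $k\le\frac12\binom dm$ labeled points.*

## 5 Discussion

The number of labels needed for reward-conditioned generation is governed by the certificate dimension, which can be far smaller than the number needed to learn the reward uniformly. A simple covariance rule needs polynomially many labels whenever that is possible.

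Several questions remain open. The polynomial factors in $k_0$ and $\Pi$ are large, and we do not claim that they are sharp. We have no running-time bound for Subroutine II. Subroutine I uses $\operatorname{poly}(e^L)$ diffusion runs, and it would be useful to know when guidance can reduce this without introducing bias. Finally, our kernel is fixed in advance, so deep kernels trained on the same labels are not covered.

## A Related Work

**Guided generation.** The problem and the target distribution are those of Hu et al. (2026). Their sampler uses the plug-in guidance of Chung et al. (2023) and Bansal et al. (2024), whose bias is analyzed by Porteous et al. (2026). Moitra et al. (2026) study the computational cost of steering with known rewards. Vence-Nogueira (2026) determines the dimension-free query cost of Lipschitz tilts of a Gaussian from noiseless values. That cost is exponential in the squared Lipschitz constant.

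**Learning tilted distributions.** The closest algorithm to Subroutine I is SpannerSampling (Foster et al., 2025). It also builds a design from base-model samples and then refines by rejection sampling. Its design controls the variance, and its label bound is polynomial in the feature dimension. Zhao et al. (2024) use two stages to make the dependence on coverage additive. We take the two-stage structure from these works. Ji et al. (2026) and Pedramfar and Ravanbakhsh (2026) prove regret bounds for Gibbs targets. Kim and Sanz-Alonso (2024) and Qing et al. (2026) analyze GP surrogates with dimension-dependent rates. We know of no earlier characterization for each fixed kernel and base distribution.

**Widths and certificates.** Definitions 1 and 2 are variants of Gelfand widths; see Krieg and Ullrich (2026). Comparing a greedy design with an unknown optimal subspace goes back at least to Binev et al. (2011), and covariance-based designs to Cohn et al. (1996). Long and Han (2021) and Chen et al. (2023) relate kernel estimation under distribution shift to related spectral quantities. Kalavasis et al. (2024) use polynomial inequalities for log-concave laws to control distribution shift.

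Theorem 2 is modeled on certificate characterizations of exact learning (Hegedűs, 1995; Hellerstein et al., 1996). Its lower bound runs the learner on a reference model, as in Foster et al. (2021). Its bound on the number of rounds is a least-norm perceptron argument (Li and Long, 2002).

## B Distribution Mismatch Analysis of Subroutine I

### B.1 Notation

The auxiliary lemmas are in Appendix E. By (3), we may assume $f^\star\in\mathcal F_L$ and bound the distance to $p_{f^\star}$. Write
$$Z_p=Z_p(f^\star)\ge e^{-L},\qquad w=\max\{\ell,e^{-L}\},\qquad \gamma=\frac{\delta}{2B}\le\frac12 .$$
Then $\theta=\gamma^2/8$.

### B.2 Proof of Theorem 1

**Step 1. The pool represents $p$.** For $a>0$, let $\psi_a(u)=\min\{1,(|u|/a-1)_+\}$. This function is $1/a$-Lipschitz, vanishes at zero, and lies between $\mathbf 1_{|u|>2a}$ and $\mathbf 1_{|u|>a}$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
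$$\mathbb E\sup_{\|g\|\le1}\big|\mathbb E_{\hat p}\psi_a(g)-\mathbb E_p\psi_a(g)\big|\le\frac4{aM}\,\mathbb E\Big\|\sum_{i=1}^M\sigma_i\phi(z_i)\Big\|\le\frac4{a\sqrt M},$$
where the $z_i$ are the pool points and the $\sigma_i$ are independent random signs.

For $a\in\{\theta/4,\gamma/2\}$, the right side is at most $\epsilon\eta\theta/8$. By Markov's inequality, with probability at least $1-\epsilon$, every $g$ with $\|g\|\le1$ satisfies
$$\hat p(|g|>\theta/2)\le p(|g|>\theta/4)+\eta\theta/4, \tag{5}$$
$$p(|g|>\gamma)\le\hat p(|g|>\gamma/2)+\eta/2. \tag{6}$$
Fix such a pool.

**Step 2. Bounding the length of the list.** Let $V$ attain $N(\theta/4,\eta\theta/4)$. Suppose $x$ is about to be appended, and put $g=P_{V^\perp}C\phi(x)$. Then $\|g\|\le1$, so (5) gives $\hat p(|g|>\theta/2)\le\eta\theta/2$.

By the selection rule, some pool point $x'$ has both $|\kappa_C(x,x')|>\theta$ and $|g(x')|\le\theta/2$. Hence
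$$\|P_VC\phi(x)\|\ge|\kappa_C(x,x')-g(x')|>\theta/2.$$
By Lemma 3, the list has at most $8\rho\theta^{-2}\dim V\le k/2$ points. In particular, $n\ge k/2$.

**Step 3. Bounding the pilot error.** By Lemma 2, $\tilde f-f^\star=-Cf^\star+\xi$, where $\Pr(|\xi(x)|>\delta/2)\le\eta$ for each $x$.

To bound the bias, put $g=Cf^\star/B$ and $A=\{|g|>\gamma/2\}$. Suppose $\hat p(A)>\eta/2$, and let $\pi=\hat p(\cdot\mid A)$. The loop has stopped, so every pool point $x$ satisfies $\pi(|\kappa_C(x,\cdot)|>\theta)\le\theta$. Since $|\kappa_C|\le1$, we get $\mathbb E_{\pi\otimes\pi}|\kappa_C|\le2\theta$. With $v=\mathbb E_\pi[\operatorname{sgn}(g)\,\phi]$,
$$\frac{\gamma^2}4<(\mathbb E_\pi|g|)^2=\langle f^\star/B,Cv\rangle^2\le\|Cv\|^2\le\langle v,Cv\rangle\le\mathbb E_{\pi\otimes\pi}|\kappa_C|\le\frac{\gamma^2}4 .$$
This is a contradiction. So $\hat p(A)\le\eta/2$, and (6) gives $p(|Cf^\star|>\delta/2)\le\eta$.

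Let $b=p(|\tilde f-f^\star|>\delta)$. Combining the bias and the noise by Fubini's theorem,
$$\mathbb E\,b\le2\eta\le2\epsilon Z_p. \tag{7}$$

**Step 4. Bounding the fitting error.** Let $W=\mathbb E_pw(\tilde f)$ be the normalizer of $\nu$. By Lemma 1(b),
$$W\le b+5\,\mathbb E_pw(f^\star)\le b+10Z_p,$$
so $\mathbb EW\le11Z_p$.

Wherever $|\tilde f-f^\star|\le\delta$, both $\hat f$ and $f^\star$ are within $\delta$ of $\tilde f$, and clipping gives $|\hat f-f^\star|\le|\bar\mu-f^\star|$. Lemma 1(b) then yields
$$\mathbb E_p|\ell(\hat f)-\ell(f^\star)|\le b+\frac{6\sqrt L}\tau\,W\,\|\bar\mu-f^\star\|_{L^2(\nu)}. \tag{8}$$
Conditionally on the pool and the pilot labels, Lemma 4 and $n\ge k/2$ give
$$\mathbb E\|\bar\mu-f^\star\|_{L^2(\nu)}\le2\sqrt{\big(\lambda B^2+R^2\Gamma_k(\lambda)\big)/k}. \tag{9}$$

**Step 5. Combining the bounds.** By (7)–(9), the left side of (8) has expectation at most $(2\epsilon+\varepsilon_{{\rm fit},k})Z_p$. Lemma 1(a) converts this into the TV bound $2\epsilon+\varepsilon_{{\rm fit},k}$. The pools excluded in Step 1 contribute at most $\epsilon$. ∎

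### B.3 Proof of Corollary 1

If $\tau\sqrt k<B$, the first term of (4) exceeds one. Otherwise take $\lambda=\tau\sqrt k/B$. Then $\lambda B^2+\tau^2\Gamma_k(\lambda)\le2B\tau\sqrt k$, which gives the first term.

Take $\epsilon=4096\,L\theta^{-5}e^L\log(2k)/k$, which has the order of the second term. If $\epsilon>1/2$, the claim is trivial. Otherwise, $e^L/\epsilon\le k$ gives $\rho\le4L\log(2k)$. By Proposition 1(a), $k_0\le1024\,\rho\,\theta^{-5}e^L/\epsilon\le k$, so Theorem 1 applies. ∎

## C Proof of Theorem 2

### C.1 Lower Bound

Fix an algorithm with budget $k=k^\star(L,\epsilon)$ and error at most $\epsilon$. Theorem 1 shows that $k$ is finite. Let $\mathbb P_f$ be the law of its whole run under reward $f$.

Fix $f_0$ with $\|f_0\|\le B$, not necessarily in $\mathcal F_L$. Define
$$\Sigma=\mathbb E_{f_0}\sum_t\phi(x_t)\otimes\phi(x_t),\qquad\operatorname{tr}\Sigma\le k.$$
Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\tau^2/(16B^2)$. Then $\dim V\le16B^2k/\tau^2$.

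For $f\in\mathcal F_L\cap(f_0+V^\perp)$, the chain rule and $\|f-f_0\|\le2B$ give
$$D_{\rm KL}(\mathbb P_{f_0}\|\mathbb P_f)=\frac{\langle f-f_0,\Sigma(f-f_0)\rangle}{2\tau^2}\le\frac18 .$$
By Pinsker's inequality, any two such rewards $f,f'$ satisfy $D_{\rm TV}(\mathbb P_f,\mathbb P_{f'})\le1/2$. Therefore
$$2\epsilon\ge\int\big(D_{\rm TV}(p_f,\hat q)+D_{\rm TV}(p_{f'},\hat q)\big)\min\{d\mathbb P_f,d\mathbb P_{f'}\}\ge\tfrac12D_{\rm TV}(p_f,p_{f'}).$$
So $V$ is an $(L,4\epsilon)$-certificate for $f_0$. This proves (b), and shows that $S$ is always finite.

### C.2 Upper Bound

**Bounding the number of labels.** The set $\mathcal K$ is closed and convex, so its least-norm element satisfies
$$\|f\|^2\ge\|f_0\|^2+\|f-f_0\|^2\qquad\text{for all }f\in\mathcal K. \tag{10}$$
After step 5, every remaining $f$ has $\|f-f_0\|\ge\delta$. Thus $\|f_0\|^2$ grows by at least $\delta^2$ per round, and at most $1+B^2/\delta^2\le2/\theta$ rounds request labels. By Lemma 3, each of them requests at most $2\rho\theta^{-2}(1+S(L+1,\epsilon))$ labels. This gives the stated total.

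**Controlling the noise.** In a given round, put $g=f^\star-f_0$. By Lemma 2, $\hat g=(I-C)g+\xi$. Given the past, $\Pr(|\xi(x)|>\delta)\le\beta:=\epsilon\eta\theta/4$ for every $x$.

Call the round *clean* if $p(|\xi|>\delta)\le\eta$ and the point drawn in step 5, if any, has $|\xi(x)|\le\delta$. The first condition fails with probability at most $\beta/\eta$, by Markov's inequality. So does the second, because the drawn point has density at most $1/\eta$ relative to $p$. Hence all rounds are clean with probability at least $1-(2/\theta)(2\beta/\eta)=1-\epsilon$. Assume this event.

**The true reward stays in $\mathcal K$.** If $f^\star\in\mathcal K$, then (10) gives
$$\|f_0\|^2+\|g\|^2\le B^2. \tag{11}$$
If step 5 is reached, then
$$\langle g,v\rangle\ge\operatorname{sgn}(\hat g(x))\,\big((I-C)g\big)(x)-\delta\ge|\hat g(x)|-2\delta\ge\delta .$$
By induction, $f^\star$ is never removed. The algorithm therefore stops in step 4.

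**The output is accurate.** In the last round, $|(I-C)g|\le4\delta$ outside a set of $p$-mass at most $2\eta$. Lemma 5 provides $g'\perp V$ with $\|g'\|\le\|g\|$ and $\sup_x|(Cg-g')(x)|\le\sqrt\theta B=\delta$.

Put $f'=f_0+g'$. Since $f_0\in V$, (11) gives $\|f'\|\le B$. Moreover, $f^\star-f'=(I-C)g+(Cg-g')$ is at most $5\delta$ in absolute value outside that set. By Lemma 1(b), with $Z_p=Z_p(f^\star)$,
$$\mathbb E_p|\ell(f')-\ell(f^\star)|\le2\eta+\frac{6\sqrt L}\tau\cdot5\delta\cdot2Z_p\le\epsilon Z_p .$$
It follows that $D_{\rm TV}(p_{f'},p_{f^\star})\le\epsilon$ and $Z_p(f')\ge Z_p/2\ge e^{-L-1}$.

Thus $f'\in\mathcal F_{L+1}\cap(f_0+V^\perp)$. Since $V$ contains a certificate, the returned law is within $\epsilon$ of $p_{f'}$, and hence within $2\epsilon$ of $p_{f^\star}$. Runs that are not clean add at most $\epsilon$. Inequality (3) completes the proof of (a). ∎

## D Proofs for Section 4

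### D.1 Proof of Theorem 3

By Theorem 2(b), the zero function has an $(L,4\epsilon)$-certificate $V_1$ of dimension at most $16B^2k^\star(L,\epsilon)/\tau^2$. Let $V_2$ be spanned by the eigenvectors of $\mathbb E_p[\phi\otimes\phi]$ with eigenvalue above $\tau^2/(2LB^2)$. Then $\dim V_2\le2LB^2/\tau^2$.

If the theorem fails, then $\dim(V_1+V_2)<N(\gamma,480J\epsilon e^{-L})$. So some $g\perp V_1+V_2$ with $\|g\|\le1$ has $p(|g|>\gamma)>480J\epsilon e^{-L}$.

Since $\log(1+\tau/y^\star)\ge1/(3\sqrt L)$, the interval $(\gamma,1]$ is covered by $J$ intervals of the form $(u,(1+\tau/y^\star)u]$ with $u\ge\gamma$. For one such $u$ and one sign, $f=\pm y^\star g/u$ satisfies
$$p(A)>240\,\epsilon e^{-L},\qquad A:=\{y^\star<f\le y^\star+\tau\}.$$

As $y^\star/u\le B$, we have $\|f\|\le B$ and $\mathbb E_pf^2\le\tau^2/(2L)$. By Jensen's inequality,
$$-\log Z_p(f)\le\frac{\mathbb E_p(f-y^\star)^2}{2\tau^2}\le\frac12\Big(\sqrt{2L-2}+\frac1{\sqrt{2L}}\Big)^2\le L.$$
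So $f$ and $0$ both lie in $\mathcal F_L\cap V_1^\perp$, which forces $D_{\rm TV}(p_f,p)\le4\epsilon\le1/8$. Each of the following two cases contradicts this.

**Case 1: $Z_p(f)\le23e^{-L}$.** On $A$ we have $\ell(f)\ge e^{-1/2}$. Using $L\ge5$,
$$p_f(A)-p(A)\ge\Big(\frac{e^{L-1/2}}{23}-1\Big)p(A)\ge\frac{e^L}{60}\,p(A)>4\epsilon .$$

**Case 2: $Z_p(f)>23e^{-L}$.** By Chebyshev's inequality, $D=\{|f|\le\tau/\sqrt L\}$ has $p(D)\ge1/2$. On $D$ we have $\ell(f)\le e^{1+\sqrt2-L}<Z_p(f)/2$. Hence $p(D)-p_f(D)\ge1/4$. ∎

### D.2 Proof of Theorem 4

In both parts, split $\mathcal X$ into cells of equal $p$-mass, and let $\kappa(x,x')$ indicate that $x$ and $x'$ share a cell. The cell indicators form an orthonormal basis of $\mathcal H$.

**(a)** We use Assouad's method. Let $a=32\epsilon\tau/\sqrt L\le\min\{B,y^\star\}$ and $n=\lfloor B^2/a^2\rfloor$, and take $n$ pairs of cells. For $\omega\in\{0,1\}^n$, let $f_\omega$ equal $a$ on the cell of pair $j$ selected by $\omega_j$, and zero on the other. Then $f_\omega\in\mathcal F_L$, because $\ell(a)\ge\ell(0)=e^{-L}$.

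Put $\Delta=\log(\ell(a)/\ell(0))\ge ay^\star/(2\tau^2)=16\sqrt2\,\epsilon$. With $d_H$ the Hamming distance,
$$D_{\rm TV}(p_{f_\omega},p_{f_{\omega'}})=\tanh(\Delta/2)\,\frac{d_H(\omega,\omega')}n\ge10\epsilon\,\frac{d_H(\omega,\omega')}n .$$
Let $\hat\omega$ index a target nearest to the output $\hat q$. The triangle inequality gives $D_{\rm TV}(p_{f_\omega},\hat q)\ge5\epsilon\,d_H(\omega,\hat\omega)/n$.

Suppose $k\le n\tau^2/a^2$, and let $\omega^j$ be $\omega$ with bit $j$ flipped. Each query falls in exactly one pair, so
$$\sum_jD_{\rm KL}(\mathbb P_{f_\omega}\|\mathbb P_{f_{\omega^j}})\le\frac{ka^2}{2\tau^2}\le\frac n2 .$$
By the inequalities of Pinsker and Jensen, the corresponding TV distances average at most $1/2$. For uniform $\omega$, the average bit error of $\hat\omega$ is therefore at least $1/4$, and the expected TV error is at least $5\epsilon/4$. Hence $k^\star(L,\epsilon)>n\tau^2/a^2\ge B^2\tau^2/(2a^4)$, as claimed.

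**(b)** Put $\eta=480J\epsilon e^{-L}$. If $\eta\ge1$, the claim is trivial. Otherwise take $n$ cells, where $n\ge1/(2\eta)$ is the largest integer strictly below $1/\eta$. Each cell has mass above $\eta$. So a subspace $V$ attaining $N(\gamma,\eta)$ satisfies $\|P_{V^\perp}e_i\|\le\gamma$ for every cell indicator $e_i$. Summing squares gives $n-\dim V\le n\gamma^2$. Hence $N(\gamma,\eta)\ge3n/4$, and Theorem 3 applies. ∎

### D.3 Proof of Proposition 1

**(a)** The operator $\mathbb E_p[\phi\otimes\phi]$ has trace at most one. Let $V$ be spanned by its eigenvectors with eigenvalue above $\gamma^2\eta$, and apply Chebyshev's inequality.

**(b)** The sum of subspaces that work for the components works for the mixture, so assume $n=1$. For a log-concave law, a polynomial $F$ of degree at most $m$, and $s\ge2$, Carbery and Wright (2001, Theorem 7) give $\|F\|_{L^s}\le(c_0s)^m\|F\|_{L^2}$ with $c_0$ universal. Markov's inequality with $s=2\log(e/\eta)$ yields
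$$p\big(|F|>\Lambda\|F\|_{L^2(p)}\big)\le\eta,\qquad\Lambda:=\big(c\log(e/\eta)\big)^m. \tag{12}$$

For the RBF kernel, the functions $e_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Let $Q$ project onto those with $|\alpha|\le m$. On the unit ball,
$$\|(I-Q)\phi(x)\|^2=e^{-\|x\|^2}\sum_{j>m}\frac{\|x\|^{2j}}{j!}\le\frac1{(m+1)!}\le\frac{\gamma^2}4 .$$
For the linear kernel, take $Q=I$. In both cases, each $g\in\mathcal H$ has a polynomial $F$ of degree at most $m$ with $|Qg|\le|F|\le2|Qg|$ on the ball.

Let $V$ be spanned by the eigenvectors of $\mathbb E_p[Q\phi\otimes Q\phi]$ with eigenvalue above $\gamma^2/(16\Lambda^2)$. Then $\dim V\le16\Lambda^2/\gamma^2$. For $g\perp V$ with $\|g\|\le1$, we have $\|F\|_{L^2(p)}\le\gamma/(2\Lambda)$. By (12), $|g|\le|F|+\gamma/2\le\gamma$ outside a set of mass at most $\eta$.

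**(c)** Every event $A$ satisfies $\sqrt{p(A)}\le\sqrt{q(A)}+\varepsilon_{\rm gen}$, by the triangle inequality in $L^2$. ∎

### D.4 Proof of Corollary 2

**Upper bound.** Run Subroutine I with $\epsilon=1/192$. Then $\rho$, $1/\theta$ and $\log(1/\eta)$ are polynomial in $1/\tau$. Proposition 1(b) applies with $m=O(\log(1/\tau)/\log\log(1/\tau))$ and bounds $k_0$ as claimed. With $\lambda$ as in Appendix B.3, polynomially many labels give $\varepsilon_{{\rm fit},k}\le1/64$.

**A hard distribution.** Let $p$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$, and let $1\le m\le d$. For $\sigma\in\{\pm1\}^d$, let $v_\sigma$ be the mean of $\phi$ on the orthant with signs $\sigma$. Let $U$ be spanned by the $e_\alpha$ with $\alpha\in\{0,1\}^d$ and $|\alpha|=m$.

By symmetry, $\langle v_\sigma,e_\alpha\rangle=a\,\sigma^\alpha$ for these $\alpha$, with a common value $a\ge e^{-1/2}(2\sqrt d)^{-m}$. Thus $\mathbb E_\sigma\langle v_\sigma,u\rangle^2=a^2$ for every unit $u\in U$ and uniform $\sigma$. If $\dim V\le\frac12\binom dm$, summing over an orthonormal basis of $U\cap V^\perp$ gives
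$$\max_\sigma\|P_{V^\perp}v_\sigma\|^2\ge\frac{a^2}2\binom dm\ge\frac{(4m)^{-m}}{2e}=:b_m^2. \tag{13}$$

So some unit $g\perp V$ has mean at least $b_m$ on an orthant. Since $|g|\le1$, we get $p(|g|>b_m/2)\ge2^{-d}b_m/2$. Hence $N(\gamma,\eta)>\frac12\binom dm$ whenever $\gamma\le b_m/2$ and $\eta<2^{-d}b_m/2$.

**Lower bound.** Put $s=1/\tau$, $d=\lfloor s\rfloor$ and $m=\lfloor\log s/(2\log\log s)\rfloor$. For large $s$ we have $(4m)^m\le\sqrt s$, so $b_m\gtrsim s^{-1/4}$.

Apply Theorem 3 with $s$ in place of $L$, noting that $\mathcal F_s\subset\mathcal F_L$ and that its target lies in $[0,1]$. Its parameters $\gamma=\sqrt{2/s}$ and $\eta=15Je^{-s}$ satisfy the two conditions above for large $s$. Therefore
$$k^\star(L,1/32)\ge\frac{(d/m)^m}{32s^2}-\frac s8=\exp\Big(\Omega\Big(\frac{\log^2s}{\log\log s}\Big)\Big).$$

**The bound (2).** Let $V$ be spanned by the features of $k\le\frac12\binom dm$ labeled points. The posterior variance at $x$ is at least $\|P_{V^\perp}\phi(x)\|^2$. Each $v_\sigma$ is an average of features, so (13) gives $v_k^2\ge b_m^2$. By (2), $\varepsilon_{{\rm GP},k}\ge1/(4e\tau^2)>1$. ∎

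## E Auxiliary Proofs

**Lemma 1 (Stability of conditioning).** *Let $L\ge1$ and $w=\max\{\ell,e^{-L}\}$.*

*(a) If finite nonnegative measures $\pi,\pi'$ have masses $z,z'>0$, then $D_{\rm TV}(\pi/z,\pi'/z')\le\|\pi-\pi'\|_1/\max\{z,z'\}$.*

*(b) If $u$ and $u'$ are within $\tau/\sqrt L$ of $u_0$, then $w(u)\le5w(u_0)$ and*
$$|\ell(u)-\ell(u')|\le\frac{6\sqrt L}\tau\,w(u_0)\,|u-u'|.$$

*(c) Inequality (3) holds. If $2\varepsilon_{\rm gen}\le\sqrt Z$, then $Z_p(f^\star)\ge Z/4$.*

*Proof.* (a) We have $\|\pi/z-\pi'/z'\|_1\le(\|\pi-\pi'\|_1+|z-z'|)/z\le2\|\pi-\pi'\|_1/z$. The same holds with $z'$ in the denominator.

(b) The function $\log w(u)=-\min\{(u-y^\star)^2/(2\tau^2),L\}$ is $\sqrt{2L}/\tau$-Lipschitz. So $w\le e^{\sqrt2}w(u_0)$ on the interval in question. Since $ze^{-z^2/2}$ decreases for $z\ge1$, we also have $|\ell'|\le\sqrt{2L}\,w/\tau$ everywhere. Finally, $e^{\sqrt2}<5$ and $\sqrt2e^{\sqrt2}<6$.

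(c) Write $Z_p=Z_p(f^\star)$. By the Cauchy–Schwarz inequality and $\ell^2\le\ell$,
$$\int\ell(f^\star)\,|dp-dq|\le\varepsilon_{\rm gen}\big(\sqrt{Z_p}+\sqrt Z\big).$$
Part (a) gives (3). The triangle inequality in $L^2$ gives $|\sqrt{Z_p}-\sqrt Z|\le\varepsilon_{\rm gen}$. ∎

**Lemma 2 (Noise of the GP mean).** *Suppose a list is fixed before it is labeled, and its labels are $g(x_i)+\zeta_i$, with $g\in\mathcal H$ and noise as in Assumption 1. The GP mean equals $(I-C)g+\xi$, where for all $x$ and $a>0$,*
$$\Pr(|\xi(x)|>a)\le2e^{-2\rho a^2/R^2}.$$

*Proof.* The noiseless part is $C(C^{-1}-I)g=(I-C)g$. The noise is $\xi(x)=\sum_i\zeta_i\,\kappa_C(x,x_i)/\rho$. Its squared coefficients sum to
$$\rho^{-1}\langle\phi(x),(C-C^2)\phi(x)\rangle\le\frac1{4\rho}.$$
So $\xi(x)$ is sub-Gaussian with variance proxy $R^2/(4\rho)$. ∎

**Lemma 3 (Length of a list).** *Suppose each point satisfies $\|P_VC\phi(x)\|>a$ just before it is appended. Then the list has at most $2\rho\,a^{-2}\dim V$ points.*

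*Proof.* By the Sherman–Morrison formula, appending $x$ subtracts $C\phi(x)\otimes C\phi(x)/(\rho+\kappa_C(x,x))$ from $C$. Hence $\operatorname{tr}(P_VCP_V)$ drops by at least $a^2/(2\rho)$. It starts at $\dim V$ and stays nonnegative. ∎

**Lemma 4 (Averaged GP means).** *Draw $x_1,\dots,x_n$ sequentially from $\nu$, each independently of the past, and label them as in Assumption 1. For $\lambda\ge1$,*
$$\mathbb E\|\bar\mu-f^\star\|_{L^2(\nu)}^2\le\frac{2\big(\lambda B^2+R^2\Gamma_n(\lambda)\big)}n .$$

*Proof.* This is a standard online-to-batch argument based on the identity of Zhdanov and Kalnishkan (2013). Let $\lambda s_t$ be the posterior variance at $x_t$ after $t-1$ points, so that $0\le s_t\le1$. Factoring the density of $\mathcal N(0,\mathbf K+\lambda I)$ into conditionals gives $\prod_t(1+s_t)=\det(I+\mathbf K/\lambda)$ and
$$\sum_t\frac{(y_t-\mu_{t-1}(x_t))^2}{1+s_t}=\lambda\,y^\top(\mathbf K+\lambda I)^{-1}y=\min_g\Big\{\lambda\|g\|^2+\sum_t(y_t-g(x_t))^2\Big\}.$$

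With $\zeta_t$ the label noise, the choice $g=f^\star$ bounds the right side by $\lambda B^2+\sum_t\zeta_t^2$. Expand the squares and take expectations. The cross terms vanish, leaving
$$\mathbb E\sum_t\frac{(f^\star-\mu_{t-1})(x_t)^2}{1+s_t}\le\lambda B^2+R^2\,\mathbb E\sum_t\frac{s_t}{1+s_t}\le\lambda B^2+R^2\Gamma_n(\lambda),$$
where we used $s/(1+s)\le\log(1+s)$. To conclude, use $1+s_t\le2$, the independence of $x_t$ from $\mu_{t-1}$, and Jensen's inequality. ∎

**Lemma 5 (Point labels imitate linear measurements).** *Suppose $\|P_VC\phi(x)\|\le\theta$ for all $x\in\mathcal X$. For every $g\in\mathcal H$ there is $g'\perp V$ with*
$$\|g'\|\le\|g\|\qquad\text{and}\qquad\sup_x|(Cg-g')(x)|\le\sqrt\theta\,\|g\|.$$

*Proof.* Let $u=(C^{-1}+P_V/\theta)^{-1}g$ and $g'=u-P_Vu$. Since $C^{-1}\succeq I$,
$$\|u\|^2+\|P_Vu\|^2/\theta\le\langle g,u\rangle\le\|g\|\,\|u\|.$$
Thus $\|g'\|\le\|u\|\le\|g\|$, and $\|P_Vu\|^2\le\theta\|u\|(\|g\|-\|u\|)\le\theta\|g\|^2/4$.

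Finally, $Cg=u+CP_Vu/\theta$, so
$$|(Cg-g')(x)|=\big|\langle P_Vu,\ \phi(x)+P_VC\phi(x)/\theta\rangle\big|\le2\|P_Vu\|\le\sqrt\theta\,\|g\|.\qquad∎$$
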